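# Restricted versus unrestricted maximum likelihood in a sparse $p_0$ model with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator (MLE) of the covariate coefficient in the sparse $p_0$ model when the node parameters are confined to a box that contains their true values. The average degree $D$ may have any order between $1$ and $n$. We show that such a box adds an explicit bias term, and we determine how wide it must be for this term to be negligible. The restricted MLE is consistent if $D$ or the width $R$ of the box diverges. At bounded degree it can be inconsistent for every fixed $R$, although the unrestricted MLE is $\sqrt n$-consistent. The critical width for asymptotic equivalence of the two is then $\frac12\log n+\log\log n-\log\log\log n$. At fixed width the critical degree is an explicit multiple of $\log n$, exactly half the degree at which the box stops binding. For equally spaced node parameters that fill the box, the new bias can be of order $(n/D)^{1/2}$ standard errors, so it persists in dense networks.

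**Key words:** Asymptotic bias; Consistency; Homophily; Restricted maximum likelihood; Sparse networks.

## 1 Introduction

Directed networks usually have few edges, unequal degrees, and a tendency of similar nodes to link. The covariate-$p_0$-model of Wang (2021), which adds a density parameter to the model of Yan et al. (2019), describes all three features. On the nodes $1,\dots,n$, the edge indicators $a_{ij}$, $i\ne j$, are independent with

$$
P(a_{ij}=1)=\mu(\pi_{ij}),\qquad \pi_{ij}=\nu+\alpha_i+\beta_j+Z_{ij}^\top\gamma,\qquad \mu(x)=\frac{e^x}{1+e^x}. \tag{1}
$$

Here $\nu$ controls the density, $\alpha_i$ and $\beta_j$ are node parameters, and $\gamma\in\mathbb R^p$ is the coefficient of the observed covariates $Z_{ij}$.

Likelihoods of this kind are maximized in two ways. A restricted MLE, as in Graham (2017), confines the node parameters to a compact set, which keeps their estimates finite. The unrestricted MLE does not. Wang (2021) prefers the second on the ground that a valid range for the parameters is hard to know. This raises the question studied here. *Suppose that a valid range is known. Is it safe to use it?*

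In general it is not. A box that contains the true node parameters need not contain their noisy estimates. The restricted fit then moves degree from nodes at the top of the box to nodes at the bottom, and the estimate of $\gamma$ compensates.

We call the expected amount of displaced degree the *overflow*. Our main theorem is an expansion of the restricted MLE with a new bias term that is linear in the displaced degrees. Under a nondegeneracy condition, the box is harmless exactly when the overflow is negligible relative to the square root of the number of edges. Write $D$ for the order of the average degree and $R$ for the width of the box. The main conclusions are as follows.

- The restricted MLE is consistent if $\max\{D,R\}\to\infty$. In a two-group network without homophily this condition is also necessary, and the error is in the direction of spurious homophily.
- For bounded $D$, the critical width is $\frac12\log n+\log\log n-\log\log\log n$. For diverging widths below it, the error has exact order $Re^{-R}/\log R$.
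- For fixed $R$ and $D\sim\theta\log n$, there is an explicit constant $J$ such that the box stops binding at $\theta=1/J$ and stops affecting inference at $\theta=1/(2J)$.
- If equally spaced node parameters fill the box, the new bias has a closed form, and it can be of first order even when $D\asymp n$.

### 1.1 Related work

Graham (2017) studied the joint MLE over a compact parameter set in dense undirected networks. Yan et al. (2019) restrict only $\gamma$, which has no asymptotic effect once the unrestricted estimator is consistent for an interior point. The incidental parameter bias of two-way models was derived by Fernández-Val and Weidner (2016); see also Dzemski (2019). Wang (2021) and Wang, Zhang and Yan (2022) dispense with compactness. With bounded node parameters, the consistency condition of Wang (2021) requires $D\gg n^{17/18}$. Yan, Li and Zhang (2026) use a bias-reducing penalty in place of compactness, and Jochmans (2018) removes the node parameters by conditioning. To our knowledge, none of these works analyzes a restriction that binds.

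The closest result is due to Wang, Shah and Ravi (2020), and the idea that a correct box can do harm is theirs. In the Bradley–Terry model with all pairs compared, they show that the box biases the estimate of an item on its boundary, and that any constant enlargement reduces this bias to a smaller order. We consider a common parameter, to which the effects of all nodes add up, and we allow every density down to bounded degree. We obtain the bias term itself and sharp thresholds. In particular, at bounded degree no constant enlargement suffices.

Our proofs borrow three ideas: the multiplicative approximation of sparse logistic fits (Perry and Wolfe, 2012), arguments at extremal nodes (Chatterjee, Diaconis and Sly, 2011), and the convexity argument for maximizers (Hjort and Pollard, 1993).

Section 2 defines the estimators. Section 3 gives the general theory and Section 4 the thresholds. Section 5 discusses the scope of the results. The proofs are in the appendix.

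## 2 Maximum Likelihood Estimation

Let $d_i=\sum_{j\ne i}a_{ij}$ and $b_j=\sum_{i\ne j}a_{ij}$. Sums over pairs always omit $i=j$. The log-likelihood is $\ell=\sum_{i\ne j}\{a_{ij}\pi_{ij}-\log(1+e^{\pi_{ij}})\}$. For $0<R\le\infty$ define

$$
\ell_R(\gamma)=\sup\{\ell(\nu,\alpha,\beta,\gamma):\ \nu\in\mathbb R,\ \|\alpha\|_\infty\le R/2,\ \|\beta\|_\infty\le R/2\}. \tag{2}
$$

This function is finite and concave. Let $\widehat\gamma_R$ be any maximizer. The unrestricted estimator $\widehat\gamma_\infty$ is the usual MLE when that exists. Its definition still makes sense when some degrees vanish and the supremum in (2) is not attained.

We leave $\nu$ free and fix no reference node. Since $\nu$ absorbs shifts, the restriction says that $\operatorname{osc}\alpha\le R$ and $\operatorname{osc}\beta\le R$, where $\operatorname{osc}\alpha=\max_i\alpha_i-\min_i\alpha_i$. Stars denote true values. **Throughout, the box is correct:** $R\ge R^*:=\max\{\operatorname{osc}\alpha^*,\operatorname{osc}\beta^*\}$.

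Fix $\gamma$ and $R<\infty$. If the graph is neither empty nor complete, the supremum in (2) is attained. Denote a maximizer and its fitted probabilities by tildes, and put $\tilde\lambda_i=d_i-\sum_j\tilde\mu_{ij}$. Call a pair $(\alpha,\lambda)$ of $n$-vectors *admissible* if, for some $t$,

$$
\sum_i\lambda_i=0,\qquad \alpha_i\in[t,t+R],\qquad \lambda_i>0\Rightarrow\alpha_i=t+R,\qquad \lambda_i<0\Rightarrow\alpha_i=t. \tag{3}
$$

The first-order conditions say that $(\tilde\alpha,\tilde\lambda)$ is admissible, and so is the corresponding pair for the in-degrees. The concave function $\ell_R$ touches the smooth function $\ell(\tilde\nu,\tilde\alpha,\tilde\beta,\cdot)$ from above at $\gamma$. Hence it is differentiable there, with

$$
\nabla\ell_R(\gamma)=\sum_{i\ne j}Z_{ij}(a_{ij}-\tilde\mu_{ij}). \tag{4}
$$

## 3 Theoretical Properties

The covariates are nonrandom. They, the true parameters and $R$ may depend on $n$. Put

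$$
\rho=e^{\nu^*},\qquad D=n\rho,\qquad N=nD,
$$

so that $D$ and $N$ are the orders of the average degree and the number of edges. The letters $c$ and $C$ denote positive constants that may change between occurrences.

Let $\mu_{ij}=\mu(\pi^*_{ij})$ and $u_{ij}=\mu_{ij}(1-\mu_{ij})$, with row and column sums $u_{i\cdot}$ and $u_{\cdot j}$. Weighted least squares decomposes the covariates as

$$
Z_{ij}=\xi_i+\zeta_j+W_{ij},\qquad \sum_ju_{ij}W_{ij}=0,\qquad \sum_iu_{ij}W_{ij}=0. \tag{5}
$$

The profile information, the efficient score and the incidental parameter term are

$$
H=\sum_{i\ne j}u_{ij}W_{ij}W_{ij}^\top,\qquad S=\sum_{i\ne j}W_{ij}(a_{ij}-\mu_{ij}),\qquad B=\sum_{i\ne j}u_{ij}\mu_{ij}W_{ij}\Big(\frac1{u_{i\cdot}}+\frac1{u_{\cdot j}}\Big). \tag{6}
$$

The following assumption is in force in all our results.

**Assumption 1.** The dimension $p$ is fixed. For a constant $K$, the numbers $|\alpha_i^*|$, $|\beta_j^*|$, $\|\gamma^*\|$ and $\|Z_{ij}\|$ are at most $K$, and

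$$
1/K\le D\le Kn,\qquad \lambda_{\min}(H)\ge N/K.
$$

We now define the overflow. Let $m_i(t)=\sum_j\mu(\nu^*+t+\beta_j^*+Z_{ij}^\top\gamma^*)$, the expected out-degree of node $i$ if its parameter were $t$. The part of $d_i$ that the window $[t,t+R]$ cannot fit is

$$
\psi_i(t)=\{d_i-m_i(t+R)\}_+-\{m_i(t)-d_i\}_+. \tag{7}
$$

It is continuous and nonincreasing in $t$. The function $\Omega^+(t)=\sum_iE\{d_i-m_i(t+R)\}_+$ decreases strictly to zero, and $\Omega^-(t)=\sum_iE\{m_i(t)-d_i\}_+$ increases strictly from zero. They cross at a unique point $t_R$. Let bars denote the same objects for in-degrees, and set

$$
\Omega=\sum_iE|\psi_i(t_R)|+\sum_jE|\bar\psi_j(\bar t_R)|,\qquad
\Lambda=\sum_i\xi_i\,E\psi_i(t_R)+\sum_j\zeta_j\,E\bar\psi_j(\bar t_R). \tag{8}
$$

We call $\Omega$ the overflow. For $R=\infty$ put $\Omega=0$ and $\Lambda=0$.

By monotonicity, for every $t$,

$$
\min\{\Omega^+(t),\Omega^-(t)\}\le\tfrac12\sum_iE|\psi_i(t_R)|\le\max\{\Omega^+(t),\Omega^-(t)\}. \tag{9}
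$$

Taking $t=\min_i\alpha_i^*$ gives $\Omega\le Cn\sqrt D$. It also follows from (9) that $\Omega$ is nonincreasing in $R$ and tends to zero as $R\to\infty$ with $n$ fixed.

The $\xi_i$ and $\zeta_j$ can be taken bounded (Section 6), so $\|\Lambda\|\le C\Omega$. Our negative results use the reverse inequality

$$
\|\Lambda\|\ge c\,\Omega. \tag{10}
$$

It requires the nodes cut off at the top and at the bottom to differ in their covariate main effects. Some such condition is needed, since $\Lambda=0$ when $\xi$ and $\zeta$ are constant. It holds in the following basic example.

**Example 1.** There are two groups of $n/2$ nodes. For a fixed $\sigma>0$, let $\alpha_i^*=\beta_i^*=\sigma$ in one group and $\alpha_i^*=\beta_i^*=-\sigma$ in the other. Let $Z_{ij}$ indicate that $i$ and $j$ belong to the same group. Take $\gamma^*=0$, $\nu^*\le-1$ and $D\ge1/K$.

**Proposition 1.** *Example 1 satisfies Assumption 1, and $\Lambda\ge c\,\Omega$ uniformly in $D$ and $R\ge R^*$.*

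### 3.1 Consistency

**Theorem 1.** *(a) If $\max\{D,R\}\to\infty$, then $\widehat\gamma_R$ exists with probability tending to one and*

$$
\|\widehat\gamma_R-\gamma^*\|=O_p\big(N^{-1/2}+\Omega/N\big)=o_p(1).
$$

*(b) In Example 1, if $D$ and $R$ have finite limits, then $P(\widehat\gamma_R>c)\to1$ for some $c>0$, although $\gamma^*=0$.*

Thus in Example 1 the restricted MLE is consistent if and only if $\max\{D,R\}\to\infty$. At bounded degree every fixed box produces spurious homophily, however generous it is, while the unrestricted estimator has error $O_p(n^{-1/2})$.

### 3.2 Asymptotic normality and bias of $\widehat\gamma_R$

The next theorem is our main result. Its condition says that the overflow per node is small compared with the standard deviation of a degree.

**Theorem 2.** *Let $R^*\le R\le\infty$ and $\Omega=o(n\sqrt D)$. Then $\widehat\gamma_R$ exists with probability tending to one, and*

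$$
H(\widehat\gamma_R-\gamma^*)=S+B+\Lambda+o_p(\sqrt N+\Omega), \tag{11}
$$

*where $H^{-1/2}S$ is asymptotically standard normal and $\|B\|=O(\sqrt{\rho N})$. For finite $R$, the fitted probabilities $\widehat\mu_{ij}$ satisfy*

$$
\widehat\Omega:=\sum_i\Big|d_i-\sum_j\widehat\mu_{ij}\Big|+\sum_j\Big|b_j-\sum_i\widehat\mu_{ij}\Big|=\Omega+o_p(\sqrt N+\Omega).
$$

Call the box *harmless* if $\sqrt N(\widehat\gamma_R-\widehat\gamma_\infty)\to0$ in probability. The eigenvalues of $H$ have order $N$, so applying (11) to $R$ and to $\infty$ gives the following criterion.

**Corollary 1.** *If $\Omega=o(\sqrt N)$, the box is harmless and $H^{1/2}(\widehat\gamma_R-\gamma^*-H^{-1}B)$ is asymptotically standard normal. Conversely, suppose that $\Omega=o(n\sqrt D)$ and (10) holds. Then the box is harmless only if $\Omega=o(\sqrt N)$. If moreover $\Omega/\sqrt N\to\infty$, then $\|\widehat\gamma_R-\gamma^*\|$ has exact order $\Omega/N$ in probability.*

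In the last case, any confidence set within distance $O_p(N^{-1/2})$ of $\widehat\gamma_R$ has coverage tending to zero. This includes the Wald interval, with or without correction for $B$. The statistic $\widehat\Omega$ gives a diagnostic: it should be small relative to the square root of the edge count.

**Remark 1.** By (5), $B=-\frac12\sum_{i\ne j}\mu''(\pi_{ij}^*)W_{ij}(u_{i\cdot}^{-1}+u_{\cdot j}^{-1})$. This is the term of Fernández-Val and Weidner (2016), and the new term in (11) is $\Lambda$. The bias formula printed in Wang (2021) has $Z_{ij}$ in place of $-W_{ij}$. The projection is needed, because adding a constant to $Z_{ij}$ does not change the estimator.

## 4 Thresholds in Three Regimes

If $D/\log n\to\infty$ and $R-R^*\ge C(\log n/D)^{1/2}$ with $C$ large, then (9) and Bernstein's inequality give $\Omega\to0$. The restriction can therefore matter only when the network is very sparse or the box is nearly tight.

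### 4.1 Bounded degree

**Theorem 3.** *Let $D$ be bounded and $R\to\infty$. If $R=O(\log n)$, then $\Omega\asymp nRe^{-R}/\log R$. Put*

$$
R_c=\tfrac12\log n+\log\log n-\log\log\log n.
$$

*The box is harmless if $R-R_c\to\infty$. Under (10) this condition is also necessary, and if $R-R_c\to-\infty$, then $\|\widehat\gamma_R-\gamma^*\|$ has exact order $Re^{-R}/\log R$ in probability.*

For instance, restricting $\|\alpha\|_\infty$ and $\|\beta\|_\infty$ to $\epsilon\log n$ in Example 1, with $\epsilon\le1/4$, gives the rate $n^{-2\epsilon}\log n/\log\log n$.

### 4.2 Logarithmic degree

Suppose that there are finitely many node types $k$, with limiting proportions $q_k>0$. Let the node parameters and covariates take fixed values $\alpha_{(k)}$, $\beta_{(l)}$ and $Z_{(kl)}$ determined by the types, and let $\gamma^*$ and $R>R^*$ be fixed. Put

$$
v_k=\sum_lq_l\exp\{\alpha_{(k)}+\beta_{(l)}+Z_{(kl)}^\top\gamma^*\},\qquad \varphi(s)=se^s-e^s+1.
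$$

On the interval $\max_k\alpha_{(k)}-R\le t\le\min_k\alpha_{(k)}$, the function $\min_kv_k\varphi(t+R-\alpha_{(k)})$ increases from zero, and $\min_kv_k\varphi(t-\alpha_{(k)})$ decreases to zero. Let $t_0$ be their crossing point and $J_{\rm out}>0$ their common value there. Define $J_{\rm in}$ in the same way for in-degrees, and let $J=\min\{J_{\rm out},J_{\rm in}\}$.

**Theorem 4.** *In this setting, let $D/\log n\to\theta\in(0,\infty)$. Then $\Omega=n^{1-\theta J+o(1)}$, and the following hold.*

*(a) If $\theta J>1$, the restricted MLE maximizes the unrestricted likelihood with probability tending to one.*

*(b) If $1/2<\theta J<1$, that probability tends to zero, but the box is harmless.*

*(c) If $\theta J<1/2$ and (10) holds, then $\|\widehat\gamma_R-\gamma^*\|=n^{-\theta J+o_p(1)}$.*

### 4.3 A tight box

Equally spaced node parameters are the usual simulation design for this model. We take a fixed slope and the box spanned by the design.

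**Theorem 5.** *Fix $R$. Let $\alpha_i^*=\beta_i^*=Ri/n$ and $Z_{ij}=g(i/n,j/n)$, with $g$ continuous on $[0,1]^2$. If $D\to\infty$, then*

$$
\Omega=\frac nR+o(n),\qquad \Lambda=\frac n{4R}(\xi_n-\xi_1+\zeta_n-\zeta_1)+o(n).
$$

Take $g(x,y)=|x-y|$ and $\gamma^*=0$. Then $u_{ij}=\rho e^{R(i+j)/n}\{1+O(\rho)\}$. By (5), both $\xi_n-\xi_1$ and $\zeta_n-\zeta_1$ equal $1-2EY+O(\rho)+o(1)$, where $Y$ has density proportional to $e^{Ry}$ on $[0,1]$. Since $EY>1/2$, condition (10) holds whenever $\rho$ is below a positive constant. The bias is negative, so distance appears to discourage links.

Measured in standard errors, this bias has order $\rho^{-1/2}$, whereas the incidental parameter bias is $O(\rho^{1/2})$. The box therefore shifts the limit distribution even in a dense network, and it dominates the error in every sparse network with $D\to\infty$.

## 5 Discussion

Not knowing the range of the node parameters is one reason to leave them unrestricted. Our results give a second: even a correct range can invalidate inference on $\gamma$, and sparsity makes this worse.

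The results have limits. We assume bounded true node parameters and a free density parameter. We do not treat boxes with $\nu$ fixed or a reference node pinned, or the undirected model. When $\Omega\asymp n\sqrt D$ we have Theorem 1 but no expansion. All statements are asymptotic, and we have not examined their finite-sample accuracy.

## 6 Appendix: Proofs for theorems

We write "whp" for "with probability tending to one". Every statement about rows has a column version, which we use without comment. We take $R<\infty$ unless stated otherwise. Assumption 1 gives $\mu_{ij}\asymp u_{ij}\asymp\rho$ and $\mu_{ij}\le1-c$. Both $\log\mu$ and $\log\mu'$ are 1-Lipschitz.

By (5),

$$
\xi_i=\sum_j\frac{u_{ij}}{u_{i\cdot}}(Z_{ij}-\zeta_j). \tag{12}
$$

Any two of these weight vectors share mass at least $c$. Hence, in each coordinate, $\operatorname{osc}\xi\le C+(1-c)\operatorname{osc}\zeta$, and the same holds with $\xi$ and $\zeta$ exchanged. After normalizing $\zeta_1=0$, which does not change $\Lambda$, all $\xi_i$, $\zeta_j$ and $W_{ij}$ are bounded. The assertions about $S$ and $B$ in Theorem 2 follow from Lindeberg's theorem and from $\|B\|\le Cn^2\rho^2/D=C\sqrt{\rho N}$.

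Put $L=\log n$ and

$$
\tau=\frac{\Omega}{n\sqrt D},\qquad r=\frac\Omega N+\frac1{\sqrt N},\qquad h=\frac\Omega N+\frac{L^3}{\sqrt N},\qquad \omega=\frac{\rho L^2}{\sqrt D}\le\frac{CL^2}{\sqrt n}.
$$

If $\Omega/N\to0$, then $h\to0$ and

$$
Nh(h+\omega)\le 2\Omega^2/N+2L^6+NrL^3\omega=o(Nr). \tag{13}
$$

### 6.1 Preliminary lemmas

**Lemma 1.** *If $(\alpha,\lambda)$ and $(\alpha',\lambda')$ are admissible, then some maximizer $i$ of $\alpha_i-\alpha_i'$ has $\lambda_i\ge\lambda_i'$, and some minimizer has $\lambda_i\le\lambda_i'$.*

*Proof.* Let $I$ be the set of maximizers. Suppose that $i\in I$ and $\lambda_i<0$. Every $k$ with $\lambda_k>0$ satisfies $\alpha_k-\alpha_i=R\ge\alpha_k'-\alpha_i'$, so $k\in I$. Thus $I$ contains either no negative entry of $\lambda$ or all its positive entries. In both cases $\sum_I\lambda_i\ge0$.

In the same way, if $I$ contains a positive entry of $\lambda'$, it contains all the negative ones. So $\sum_I\lambda_i'\le0$, and the first claim follows. Exchanging the pairs gives the second. ∎

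**Lemma 2.** *Let $0\le A\le A'$, $\psi=(d_i-A')_+-(A-d_i)_+$ and $\tau_i=E|\psi|/\sqrt D$. Then $\psi$ and $|\psi|$ have variance at most $CD\min\{1,\tau_i^{2/3}\}$, and*

$$
A'P(d_i\ge A')+AP(d_i\le A)\le CD\,(\tau_i^{1/6}+\tau_i+n^{-1/2}).
$$

*Proof.* Both variables are 1-Lipschitz functions of $d_i$. Their variances are therefore $O(D)$ and their fourth central moments $O(D^2)$. The inequality $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$, applied to the centered variables, gives the variance bound.

Regard $\psi$ as a function of the degree and put $d^{(j)}=d_i-a_{ij}$. By the Cauchy–Schwarz inequality,

$$
CD\tau_i^{1/3}\ge\operatorname{Cov}(d_i,\psi)=\sum_ju_{ij}E\{\psi(d^{(j)}+1)-\psi(d^{(j)})\}.
$$

The increments are nonnegative, and they equal one if $d^{(j)}+1\le A$ or $d^{(j)}\ge A'$. The first case bounds the covariance below by

$$
\sum_j(1-\mu_{ij})P(a_{ij}=1,\ d_i\le A)\ge cE[d_i1\{d_i\le A\}].
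$$

Hence $AP(d_i\le A)\le CD\tau_i^{1/3}+E|\psi|$. The second case bounds it below by

$$
\sum_j\mu_{ij}P(a_{ij}=0,\ d_i\ge A')\ge c\rho E[(n-1-d_i)1\{d_i\ge A'\}]\ge cD\{P(d_i\ge A')-C/n\},
$$

since $P(n-1-d_i<cn)\le C/n$ by Chebyshev's inequality. So $P(d_i\ge A')\le C(\tau_i^{1/3}+1/n)$. Finally, $A'P(d_i\ge A')\le(Ed_i^2)^{1/2}P(d_i\ge A')^{1/2}$ and $Ed_i^2\le CD^2$. ∎

We compare the restricted fit with a fit that treats rows and columns separately. The graph is whp neither empty nor complete, so there is $t^\circ$ with $\sum_i\psi_i(t^\circ)=0$. Put $\lambda_i^\circ=\psi_i(t^\circ)$, and define $\alpha_i^\circ\in[t^\circ,t^\circ+R]$ by $m_i(\alpha_i^\circ)=d_i-\lambda_i^\circ$. The pair $(\alpha^\circ,\lambda^\circ)$ is admissible. Define $\beta^\circ$ likewise, and put

$$
x_i=e^{\alpha_i^\circ-\alpha_i^*},\qquad y_j=e^{\beta_j^\circ-\beta_j^*},\qquad \pi_{ij}^\circ=\pi_{ij}^*+\log(x_iy_j).
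$$

Write $\mu_{ij}^\circ=\mu(\pi_{ij}^\circ)$ and $u_{ij}^\circ=\mu'(\pi_{ij}^\circ)$.

**Lemma 3.** *Suppose that $\Omega/N\to0$. Then whp, uniformly in $i$ and $j$:*

*(a) $\|\lambda^\circ\|_1\le Nh$, $|x_i-1|\le CL/\sqrt D$, $\sum_ix_i\sim n$, $\mu_{ij}^\circ\asymp\rho x_iy_j$ and $\mu_{ij}^\circ\le1-c$;*

*(b) $\sum_j\mu_{ij}^\circ=m_i(\alpha_i^\circ)\{1+O(h)\}\asymp Dx_i$;*

*(c) $\sum_ju_{ij}^\circ W_{ij}=O(Dx_i(h+\omega))$ and $\sum_{i\ne j}u_{ij}^\circ W_{ij}W_{ij}^\top=H+O(N(h+\omega))$.*

*Moreover,*

*(d) $\sum_{i\ne j}W_{ij}(a_{ij}-\mu_{ij}^\circ)=S+B+o_p(Nr)$.*

*Proof.* All $\psi_i(t)$ move in the same direction with $t$. Therefore $\sum_i|\lambda_i^\circ-\psi_i(t_R)|=|\sum_i\psi_i(t_R)|$. The $\psi_i(t_R)$ are independent, have variance $O(D)$, and have means summing to zero. Thus $\|\lambda^\circ\|_1\le\Omega+O_p(\sqrt N)$, which is at most $Nh$ whp.

Let $e_i=(d_i-Ed_i)/u_{i\cdot}$. For a given deterministic array $c_{ij}=O(\rho)$, Bernstein's inequality gives whp

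$$
\max_i|e_i|\le CL/\sqrt D,\qquad \max_j\Big|\sum_ic_{ij}e_i\Big|\le CL\sqrt\rho\le CDh.
$$

For the second bound, note that the sum is a linear form in the centered edge indicators with coefficients $O(1/n)$.

The function $f_{ij}(z)=\mu(\pi_{ij}^*+\log z)$ satisfies

$$
f_{ij}(z)-f_{ij}(z')=\frac{u_{ij}(z-z')}{\{1+\mu_{ij}(z-1)\}\{1+\mu_{ij}(z'-1)\}}. \tag{14}
$$

Taking $z=x_i$ and $z'=1$ and summing over $j$ gives

$$
e_i-\frac{\lambda_i^\circ}{u_{i\cdot}}=(x_i-1)\sum_j\frac{u_{ij}/u_{i\cdot}}{1+\mu_{ij}(x_i-1)}. \tag{15}
$$

Since the box is correct, $(\alpha^*,0)$ is admissible. By Lemma 1, some maximizer of $x_i$ has $\lambda_i^\circ\ge0$. If $x_i>1$ there, (15) gives $(x_i-1)/\{1+C\rho(x_i-1)\}\le|e_i|$. As $\rho|e_i|\to0$, this implies $x_i-1\le2|e_i|$. Some minimizer has $\lambda_i^\circ\le0$, and if $x_i<1$ there, (15) gives $1-x_i\le|e_i|$. Hence $\max_i|x_i-1|\le CL/\sqrt D$.

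Now (15) yields $x_i-1-e_i=-\lambda_i^\circ/u_{i\cdot}+O(L^2/n)$. Consequently

$$
\sum_i|x_i-1-e_i|\le Cnh,\qquad \max_j\Big|\sum_ic_{ij}(x_i-1)\Big|\le CDh. \tag{16}
$$

We use (16) only for the arrays $\rho$, $u_{ij}$, $u_{ij}W_{ij}$, $u_{ij}W_{ij}W_{ij}^\top$ and $u_{ij}\mu_{ij}W_{ij}/\rho$. The first gives $\sum_ix_i\sim n$.

Since $\rho|x_iy_j-1|\le C\omega$, the ratios $\mu_{ij}^\circ/(\mu_{ij}x_iy_j)$, $(1-\mu_{ij}^\circ)/(1-\mu_{ij})$ and $u_{ij}^\circ/(u_{ij}x_iy_j)$ are all $1+O(\omega)$. This completes (a). Together with (5) and (16), it also gives (c).

For (b), we have $m_i(\alpha_i^\circ)=\sum_jf_{ij}(x_i)\asymp Dx_i$. By (14), (16) and $\omega L/\sqrt D=L^3/n\le Ch$,

$$
\sum_j\mu_{ij}^\circ-m_i(\alpha_i^\circ)=x_i\sum_ju_{ij}(y_j-1)+O\big(x_iD\omega L/\sqrt D\big)=O(x_iDh).
$$

For (d), identity (14) gives

$$
\mu_{ij}^\circ-\mu_{ij}=u_{ij}(x_iy_j-1)-u_{ij}\mu_{ij}(x_iy_j-1)^2+O(\rho^3L^6D^{-3/2}).
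$$

The remainders sum to $O(L^6D^{3/2}/n)=o(\sqrt N)$.

By (5) and (16), the linear term contributes

$$
\sum_{i\ne j}u_{ij}W_{ij}(x_i-1)(y_j-1)=\sum_{i\ne j}u_{ij}W_{ij}e_i\bar e_j+O(Nh^2).
$$

The last sum is a quadratic form in the independent centered edge indicators, with coefficients $O(1/N)$. Their variances sum to $O(N)$. So its diagonal part has bounded first absolute moment, and its off-diagonal part has bounded second moment. It is therefore $O_p(1)$.

For the quadratic term, write

$$
(x_iy_j-1)^2=(x_i-1)^2+(y_j-1)^2+2(x_i-1)(y_j-1)+O(L^4D^{-3/2}),
$$

and sum against $u_{ij}\mu_{ij}W_{ij}$. The remainder contributes $O(L^4\sqrt D)=o(\sqrt N)$. By (16), the cross term contributes $O(Nh\omega)$, and replacing $(x_i-1)^2$ by $e_i^2$ also costs $O(Nh\omega)$.

The sum $\sum_ie_i^2\sum_ju_{ij}\mu_{ij}W_{ij}$ has independent terms and variance $O(n\rho^2)=o(N)$. Since $Ee_i^2=1/u_{i\cdot}$, its mean and that of its column version add up to $B$. By (13), $\sum_{i\ne j} W_{ij}(\mu_{ij}^\circ-\mu_{ij})=-B+o_p(Nr)$, which is (d). ∎

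Now consider the restricted fit at $\gamma=\gamma^*+\delta$. Absorb $\tilde\nu-\nu^*$ into $\tilde\alpha$, and put $s=\tilde\alpha-\alpha^\circ$, $w=\beta^\circ-\tilde\beta$ and $h_\delta=h+\|\delta\|$. Then $\tilde\pi_{ij}=\pi_{ij}^\circ+\Delta_{ij}$, where

$$
\Delta_{ij}=s_i-w_j+Z_{ij}^\top\delta=(s_i+\xi_i^\top\delta)+(\zeta_j^\top\delta-w_j)+W_{ij}^\top\delta. \tag{17}
$$

Adding the same constant to $s$ and $w$ changes neither the fit nor admissibility.

**Lemma 4.** *Suppose that $\Omega/N\to0$. On the event of Lemma 3, for all $\|\delta\|\le c$, this constant can be chosen so that $\|s\|_\infty+\|w\|_\infty\le Ch_\delta$.*

*Proof.* Let $T$ and $T'$ be the largest and the smallest of all the $s_i$ and $w_j$. Since $\mu_{ij}^\circ\le1-c$, we have

$$
|\mu(\pi_{ij}^\circ+z)-\mu_{ij}^\circ|\ge c\mu_{ij}^\circ\min\{1,|z|\}\quad\text{for all }z.
$$

We first show that $\max_is_i\ge T-Ch_\delta$. This is clear unless $T=\max_jw_j$. In that case Lemmas 1 and 3(b) give a column $j$ with $w_j=T$ and $\sum_i\tilde\mu_{ij}\ge e^{-Ch}\sum_i\mu_{ij}^\circ$. For this column,

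$$
\tilde\mu_{ij}\le e^{Ch_\delta}\mu_{ij}^\circ\,(1-c\min\{1,T-s_i\}).
$$

So some $i$ has $T-s_i\le Ch_\delta$, as claimed.

Next, Lemmas 1 and 3(b) give a maximizer $i$ of $s$ with $\sum_j\tilde\mu_{ij}\le e^{Ch}\sum_j\mu_{ij}^\circ$. By the first step,

$$
\tilde\mu_{ij}\ge e^{-Ch_\delta}\mu(\pi_{ij}^\circ+T-w_j)\ge e^{-Ch_\delta}\mu_{ij}^\circ\,(1+c\min\{1,T-w_j\}).
$$

As $\mu_{ij}^\circ\asymp\rho x_iy_j$, it follows that $\sum_{j\ne i}y_j\min\{1,T-w_j\}\le Cnh_\delta$.

Reversing all inequalities gives a row $i'$ with $\sum_{j\ne i'}y_j\min\{1,w_j-T'\}\le Cnh_\delta$. Add the two bounds and use $\sum_{j\ne i,i'}y_j\sim n$. This yields $T-T'\le Ch_\delta$. ∎

### 6.2 Proof of Theorem 2

Here $\tau\to0$, so $\Omega/N=\tau/\sqrt D\to0$. Fix $M$. The estimates below are uniform in $\|\delta\|\le Mr$, with constants depending on $M$.

*Step 1: the projected score.* By Lemma 4, (17) and Lemma 3(c),

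$$
\sum_{i\ne j}W_{ij}(\tilde\mu_{ij}-\mu_{ij}^\circ)=\sum_{i\ne j}u_{ij}^\circ W_{ij}\Delta_{ij}+O(Nh^2)=H\delta+O(Nh(h+\omega)).
$$

With Lemma 3(d) and (13), this gives

$$
\sum_{i\ne j}W_{ij}(a_{ij}-\tilde\mu_{ij})=S+B-H\delta+o_p(Nr).
$$

By (4) and (5), the rest of $\nabla\ell_R$ is $\sum_i\xi_i\tilde\lambda_i$ plus its column version.

*Step 2: the degree residuals.* Let $\psi_i(t,\kappa)$ be (7) with both thresholds multiplied by $e^\kappa$. It is nonincreasing in $t$ and in $\kappa$. Define $\kappa_i$ by $\sum_j\tilde\mu_{ij}=e^{\kappa_i}m_i(\tilde\alpha_i)$. Lemmas 3(b) and 4 give $|\kappa_i|\le C_1h$. By admissibility, there is $\tilde t$ such that

$$
\tilde\lambda_i=\psi_i(\tilde t,\kappa_i)\quad\text{for all }i.
$$

Since $\sum_i\tilde\lambda_i=0$, monotonicity in $t$ gives

$$
\sum_i|\tilde\lambda_i-\psi_i(t,\kappa_i)|=\Big|\sum_i\psi_i(t,\kappa_i)\Big|\quad\text{for every }t. \tag{18}
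$$

Taking $t=t_R$, we obtain

$$
\sum_i|\tilde\lambda_i-\psi_i(t_R)|\le\Big|\sum_i\psi_i(t_R)\Big|+2\Gamma,\qquad
\Gamma=\sum_i\{\psi_i(t_R,-C_1h)-\psi_i(t_R,C_1h)\}.
$$

We bound $E\Gamma$. The clipped degree $d_i-\psi_i(t_R,\kappa)$ is within a factor $e^{|\kappa|}$ of its value at $\kappa=0$. Thus, for $|\kappa|\le C_1h$,

$$
\frac1{n\sqrt D}\sum_iE|\psi_i(t_R,\kappa)|\le C(\tau+h\sqrt D)\le C(\tau+L^3/\sqrt n).
$$

For almost every $\kappa$, the derivative $-\partial_\kappa E\psi_i(t_R,\kappa)$ is the quantity bounded in Lemma 2, with $A=e^\kappa m_i(t_R)$ and $A'=e^\kappa m_i(t_R+R)$. Integrating and using Jensen's inequality,

$$
E\Gamma\le CNh\,(\tau+L^3/\sqrt n)^{1/6}=C(\Omega+L^3\sqrt N)(\tau+L^3/\sqrt n)^{1/6}.
$$

This is $o(Nr)$. Indeed, the last factor tends to zero. If $\tau\le n^{-1/4}$ it is $O(n^{-1/24})$, and otherwise $\Omega=\tau\sqrt{nN}\gg L^3\sqrt N$.

By Lemma 2 and Jensen's inequality, the sums $\sum_i\psi_i(t_R)$, $\sum_i\xi_i\psi_i(t_R)$ and $\sum_i|\psi_i(t_R)|$ have variance $O(N\tau^{2/3})=o(N)$. The first has mean zero. Therefore

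$$
\sum_i\xi_i\tilde\lambda_i=\sum_i\xi_iE\psi_i(t_R)+o_p(Nr),\qquad \|\tilde\lambda\|_1=\sum_iE|\psi_i(t_R)|+o_p(Nr). \tag{19}
$$

*Step 3: the maximizer.* Steps 1 and 2 give $\nabla\ell_R(\gamma^*+\delta)=S+B+\Lambda-H\delta+o_p(Nr)$. Hence

$$
\ell_R(\gamma^*+\delta)-\ell_R(\gamma^*)=\delta^\top(S+B+\Lambda)-\tfrac12\delta^\top H\delta+o_p(Nr^2). \tag{20}
$$

The quadratic is maximized at $\delta_0=H^{-1}(S+B+\Lambda)=O_p(r)$. On the sphere $\|\delta-\delta_0\|=\epsilon r$ it is smaller by at least $\epsilon^2Nr^2/(2K)$. Since $M$ is arbitrary and $\ell_R$ is concave, whp its maximizers exist and all lie within $\epsilon r$ of $\gamma^*+\delta_0$. This proves (11). The statement about $\widehat\Omega$ follows from (19).

*Step 4: the case $R=\infty$.* For fixed $n$ there are finitely many graphs. For each of them, $\ell_R\uparrow\ell_\infty$ locally uniformly as $R\to\infty$, by Dini's theorem. Choose a finite $R$ so large that $\Omega\le1/n$, and that $|\ell_R-\ell_\infty|\le1/n$ on $\|\delta\|\le1$ for every graph. Then (20) holds for $\ell_\infty$ with $\Lambda=0$, and Step 3 applies. ∎

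### 6.3 Proof of Theorem 1

(a) We have $\Omega/N\to0$. Along subsequences with $D\to\infty$ this follows from $\Omega\le Cn\sqrt D$. For bounded $D$ it follows from monotonicity in $R$ and the direct evaluation of $\Omega$ in Section 6.5.

If $\tau\to0$, Theorem 2 applies. Passing to subsequences, we may therefore assume $\tau\ge c$, so that $h\asymp r$.

An admissible pair satisfies $\lambda^\top\alpha=R\|\lambda\|_1/2\ge\lambda^\top\alpha'$ whenever $\operatorname{osc}\alpha'\le R$. Hence $\tilde\lambda^\top s\ge0\ge(\lambda^\circ)^\top s$. Let $\|\delta\|=Mh$ with $M\ge1$ fixed. By (4) and (17),

$$
\delta^\top\nabla\ell_R(\gamma^*+\delta)\le\sum_{i\ne j}(a_{ij}-\mu_{ij}^\circ)\Delta_{ij}-\sum_{i\ne j}(\tilde\mu_{ij}-\mu_{ij}^\circ)\Delta_{ij}.
$$

By Lemma 3(b), the row sums of $a_{ij}-\mu_{ij}^\circ$ are $\lambda_i^\circ+O(Dx_ih)$. With Lemma 3(a) and (d), this gives $\|\sum_{i\ne j} Z_{ij}(a_{ij}-\mu_{ij}^\circ)\|\le CNh$ whp. Using $(\lambda^\circ)^\top s\le0$ and Lemma 4, the first sum is at most $CNhh_\delta\le CMNh^2$.

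By (17) and Lemma 3(c), the second sum equals

$$
\sum_{i\ne j}u_{ij}^\circ\Delta_{ij}^2+O(Nh_\delta^3)\ge\delta^\top H\delta-o(Nh_\delta^2)\ge cM^2Nh^2.
$$

These constants do not depend on $M$. For large $M$, the radial derivative of $\ell_R$ is thus whp negative on the whole sphere $\|\delta\|=Mh$. By concavity, the maximizers exist and lie inside it.

(b) Denote the limits of $D$ and $R$ by the same letters, and let $A\asymp n$ be the number of edges. At $\gamma=0$ the fitted probabilities lie within a bounded factor of each other and sum to $A$. They are therefore of order $1/n$. The fitted degrees $\tilde d_i$ and $\tilde b_j$ then satisfy

$$
\tilde\mu_{ij}=\frac{\tilde d_i\tilde b_j}A\{1+O(1/n)\},
$$

and $\tilde d_i$ is proportional to $e^{\tilde\alpha_i}$ up to a factor $1+O(1/n)$. Let $T_v(k)$ be the point of $[v,ve^R]$ nearest to $k$. By (3), $\tilde d_i=T_v(d_i)+o(1)$ uniformly in $i$, for some $v\asymp1$.

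The degrees in the two groups converge, in law and in mean, to Poisson variables $P_\pm$ with means $De^{\pm\sigma}\cosh\sigma$. The map $v\mapsto ET_v(P_+)+ET_v(P_-)$ is continuous and strictly increasing. Since $\sum_i\tilde d_i=A$, the law of large numbers shows that $v$ converges in probability to the point $v_0$ where this map equals $EP_++EP_-$. The same holds for in-degrees. By (4),

$$
\frac{\ell_R'(0)}A\to\{q^2+(1-q)^2\}-\{\tilde q^2+(1-\tilde q)^2\},\qquad q=\frac{EP_+}{EP_++EP_-},\quad \tilde q=\frac{ET_{v_0}(P_+)}{EP_++EP_-}.
$$

As $T_{v_0}$ is nondecreasing, $\tilde q\ge1/2$. The function $k-T_{v_0}(k)$ is nondecreasing and nonconstant, so its mean under $P_+$ exceeds its mean under $P_-$. These means sum to zero, whence $\tilde q<q$. Thus $cn\le\ell_R'(0)\le Cn$ whp.

Holding the other parameters fixed gives $\ell_R(\gamma)\ge\ell_R(0)+cn\gamma-Cn\gamma^2$ on $[0,1]$. So $\sup\ell_R\ge\ell_R(0)+c'n$. Concavity gives $\ell_R(\gamma)\le\ell_R(0)+Cn\gamma_+$, and hence every maximizer is at least $c'/C$. A maximizer exists whp, because edges and non-edges occur both within and between the groups. ∎

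### 6.4 Proof of Proposition 1

By symmetry we may take $\xi=\zeta$, with values $\xi_\pm$ on the two groups. Then $W$ is constant on the four blocks and $W_{+-}=W_{-+}$. Let $U_{kl}\asymp N$ be the sum of $u_{ij}$ over block $(k,l)$. Equation (5) gives

$$
U_{++}W_{++}=U_{--}W_{--}=-U_{+-}W_{+-}=:\chi,\qquad W_{++}+W_{--}-2W_{+-}=2.
$$

Hence $H=2\chi\asymp N$. Also $U_{++}/U_{--}=\mu'(\nu^*+2\sigma)/\mu'(\nu^*-2\sigma)\ge1+c$ for $\nu^*\le-1$. It follows that

$$
2(\xi_+-\xi_-)=W_{--}-W_{++}=\chi(U_{--}^{-1}-U_{++}^{-1})\ge c.
$$

Since $\Lambda=2(\xi_+-\xi_-)\sum_{i\in+}E\psi_i(t_R)$, it remains to bound the last sum.

Let $d_\pm$ and $m_\pm$ refer to a node of each group, and let $X\sim\mathrm{Bin}(n-1,\mu(\nu^*))$. Then $d_+\ge X\ge d_-$ stochastically, and $m_+(t)\le m_-(t)$ because loops are excluded. So the upper group carries at most half of $\Omega^-(t_R)=\Omega/4$.

Next, $Ed_-=\vartheta EX$ with $\vartheta\le1-c$. By Hoeffding (1956, Theorem 3), the mean of a convex function of a sum of independent Bernoulli variables does not decrease when their probabilities are replaced by their average. Thus, for convex $f$ with $f(0)=0$,

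$$
Ef(d_-)\le Ef(\mathrm{Bin}(X,\vartheta))\le\vartheta Ef(X),
$$

where the last step uses $f(j)\le(j/k)f(k)$ for $0\le j\le k$. Taking $f(k)=\{k-m_-(t_R+R)\}_+$ shows that the upper group carries at least the fraction $1/(1+\vartheta)$ of $\Omega^+(t_R)=\Omega/4$. Therefore

$$
\sum_{i\in+}E\psi_i(t_R)\ge\Big(\frac1{1+\vartheta}-\frac12\Big)\frac\Omega4\ge c\,\Omega. \qquad ∎
$$

### 6.5 Proof of Theorem 3

For $e^t\le n$ we have $m_i(t)\asymp e^t$. As $t\to-\infty$, only zero degrees contribute to $\Omega^-(t)$, so

$$
\Omega^-(t)=\sum_im_i(t)P(d_i=0)\asymp ne^t.
$$

We have $P(d_i\ge k)\le C^k/k!$ for all $k\ge1$, and $P(d_i=k)\ge(c/k)^k$ for $1\le k=O(\log n)$. Hence $E(d_i-z)_+=\exp\{-(1+o(1))z\log z\}$ when $z\to\infty$ and $z=O(\log n)$.

Let $R=O(\log n)$, and choose $t$ with $e^{t+R}=bR/\log R$ for a constant $b>0$. Then

$$
\Omega^-(t)\asymp\frac{nbRe^{-R}}{\log R},\qquad ne^{-CbR}\le\Omega^+(t)\le ne^{-cbR},
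$$

with $c$ and $C$ independent of $b$. Eventually $\Omega^+(t)\le\Omega^-(t)$ if $b$ is large, and $\Omega^+(t)\ge\Omega^-(t)$ if $b$ is small. By (9), $\Omega\asymp nRe^{-R}/\log R$.

The function $\sqrt n\,Re^{-R}/\log R$ tends to $1/2$ at $R=R_c$, and its logarithmic derivative is $-1+o(1)$. Since $\Omega$ is nonincreasing in $R$, we get $\Omega=o(\sqrt n)$ exactly when $R-R_c\to\infty$. Likewise $\Omega/\sqrt n\to\infty$ when $R-R_c\to-\infty$. In all cases $\Omega=o(n)$, so Corollary 1 applies. ∎

### 6.6 Proof of Theorem 4

For a node of type $k$ and fixed $t$, we have $Ed_i\sim Dv_k$ and $m_i(t)\sim e^{t-\alpha_{(k)}}Ed_i$. If $s>0$ is fixed and $A\sim e^sEd_i$, then

$$
P(d_i>A)\quad\text{and}\quad E(d_i-A)_+\quad\text{both equal}\quad n^{-\theta v_k\varphi(s)+o(1)}. \tag{21}
$$

For $s<0$ the same holds for $P(d_i<A)$ and $E(A-d_i)_+$. The upper bounds are Chernoff's. The lower bounds follow from Stirling's formula, since $P(d_i=j)\sim e^{-Ed_i}(Ed_i)^j/j!$ uniformly for $j=O(\log n)$.

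Thus $\Omega^\pm(t_0)=n^{1-\theta J_{\rm out}+o(1)}$, and (9) gives $\Omega=n^{1-\theta J+o(1)}$. Corollary 1 yields (c), and shows that the box is harmless in (b). By the proof of Theorem 2, the representation $\tilde\lambda_i=\psi_i(\tilde t,\kappa_i)$ and identity (18) hold at $\widehat\gamma_R$, with $\max_i|\kappa_i|=o_p(1)$.

Let $\theta J>1$. By (21) and a union bound, for small $\epsilon>0$, whp every $d_i$ lies in $[e^\epsilon m_i(t_0),e^{-\epsilon}m_i(t_0+R)]$. Then all $\psi_i(t_0,\kappa_i)$ vanish, and (18) gives $\tilde\lambda=0$. The same holds for columns. The restricted MLE therefore solves all the unrestricted score equations, which proves (a).

Let $\theta J<1$, say with $J=J_{\rm out}$. By (21) and independence, for small $\epsilon>0$, whp there are nodes $i$ and $i'$ with $d_i>e^\epsilon m_i(t_0+R)$ and $d_{i'}<e^{-\epsilon}m_{i'}(t_0)$. If $\tilde t\le t_0$ then $\tilde\lambda_i>0$, and otherwise $\tilde\lambda_{i'}<0$. So an unrestricted score equation fails, which completes (b). ∎

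### 6.7 Proof of Theorem 5

We evaluate $\Omega^+(0)$. Put $z_i=R-\alpha_i^*$, so that $m_i(R)-Ed_i\ge cDz_i$. The fourth moment bound gives $E\{d_i-m_i(R)\}_+\le C/(Dz_i^3)$. For fixed $M$, the nodes with $z_i>M/\sqrt D$ therefore contribute at most $Cn/M^2$.

For the other nodes, uniformly, $u_{i\cdot}\sim v:=u_{n\cdot}$ and $m_i(R)-Ed_i=vz_i\{1+o(1)\}$. Let $G$ be standard normal. The central limit theorem and uniform integrability give

$$
E\{d_i-m_i(R)\}_+=\sqrt v\,\{E(G-z_i\sqrt v)_++o(1)\}.
$$

The points $z_i\sqrt v$ have spacing $R\sqrt v/n\to0$. Summing, and then letting $M\to\infty$, we obtain

$$
\Omega^+(0)=\frac nR\int_0^\infty E(G-z)_+\,dz+o(n)=\frac n{4R}+o(n).
$$

All but $o(n)$ of this sum comes from nodes with $i/n\to1$. In the same way $\Omega^-(0)=n/(4R)+o(n)$, carried by nodes with $i/n\to0$. By monotonicity,

$$
\sum_iE|\psi_i(t_R)-\psi_i(0)|=|\Omega^+(0)-\Omega^-(0)|=o(n).
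$$

Finally, (12) and the uniform continuity of $g$ show that $\xi_i-\xi_k\to0$ uniformly as $|i-k|/n\to0$. So the rows contribute $n/(2R)+o(n)$ to $\Omega$ and $n(\xi_n-\xi_1)/(4R)+o(n)$ to $\Lambda$. Adding the columns completes the proof. ∎
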